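\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Multi-label Sketching with Optimal Additive Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sketching replaces the least squares problem behind binary relevance by a problem with only $m$ rows. Gong, Yuan and Bao guarantee that a subgaussian sketch preserves the optimal objective within a factor $1\pm\delta$ when $m$ is of order $d/\delta^2$, where $d$ is the rank of the input. Their failure bound grows with the number of labels. We determine the sketch size for all sketches whose i.i.d.\ rows satisfy the Hanson--Wright inequality, including Bernoulli sketches. For every $m>d$, the sketched objective multiplied by $m/(m-d)$ has relative error at most $\delta$, except with probability $C\exp(-c(m-d)\min\{\kappa\delta^2,1\})$. Here $\kappa\ge1$ is the effective number of labels. For $\kappa\le\delta^{-2}$, confidence $1-\eta$ thus takes $d+O(\ln(2/\eta)/(\kappa\delta^2))$ rows. We show that no data-independent sketch, with any estimator, can improve the order of the second term. Without rescaling, the leading term is $d/\delta$, with sharp coefficient one. To our knowledge, such bounds were previously available only for rotation-invariant sketches.
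\end{abstract}

\begin{IEEEkeywords}
Multi-label, Sketching, Least Squares, Hanson--Wright Inequality, Exchangeability.
\end{IEEEkeywords}

\section{Introduction}

In multi-label classification, an instance such as a document or an image carries several labels at once. Binary relevance (BR) fits one linear model per label. With the squared loss, it is a single least squares problem with $n$ samples, $q$ responses and an input matrix of some rank $d$. When $n$ is large, one can compress the samples to $m$ random linear combinations and solve the smaller problem.

Gong, Yuan and Bao \cite{GYB} study this strategy, building on Pilanci and Wainwright \cite{PW}. Their main theorem states that a subgaussian sketch preserves the optimal objective within $1\pm\delta$. For confidence $1-\eta$, it asks for $m$ of order $(d+\ln(q/\eta))/\delta^2$. The classical argument through subspace embedding and approximate matrix multiplication \cite{Sarlos,DMMS} lowers this to order $d/\delta+\ln(2/\eta)/\delta^2$.

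Much more is true for a Gaussian sketch. The sketched input and the sketched residual are then independent, so the sketched objective is a weighted sum of chi-square variables with $m-d$ degrees of freedom. Epperly and Webber \cite{EW} give exact error formulas for Gaussian and random orthonormal sketches. They observe experimentally that other sketches behave alike, and they call for proofs of this universality. The closest such result is due to Derezi\'nski \cite{Der}. For sign sketches and certain sparse sketches, he shows that the \emph{expected} sketched objective is close to $1-d/m$ times the true one, provided that $m$ exceeds $d$ by a polylogarithmic factor. The correction $m/(m-d)$ also appears in work on inversion bias \cite{DLDM}, where $m\ge Cd$. Anisotropic local laws \cite{KY,FMPW,MM} control related resolvent entries, but at scales polynomially larger than the eigenvalue spacing. This leaves the question of whether a non-Gaussian sketch attains Gaussian accuracy and Gaussian confidence when $m-d$ does not grow with $d$ at all.

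We prove that it does, for every data set. The accuracy is governed by the product of $m-d$ and the effective number of labels. In particular, labels with diverse residuals reduce the sketch size. We also prove a matching lower bound for arbitrary data-independent sketches and estimators.

Section II describes the sketches and the estimator. Section III states the guarantees, and Section IV compares them with earlier ones. Section V concludes. All proofs are in the supplementary part.

\section{Stochastic Sketch for Binary Relevance}

Let $X\in\R^{n\times p}$ be the input matrix, with $d=\rank X\ge1$, and let $Y\in\R^{n\times q}$ be the output matrix. In classification $Y$ is binary, but our upper bounds do not need this. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Given a sketch $S\in\R^{m\times n}$, let $V^*$ and $\hat V$ minimize
\[
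f(V)=\|XV-Y\|_F^2\qquad\text{and}\qquad g(V)=\|SXV-SY\|_F^2
\]
over $V\in\R^{p\times q}$, respectively.

\subsection{Stochastic Hanson--Wright Sketch}

\begin{definition}[Hanson--Wright Sketch]\label{def:hw}
The matrix $S$ is a $K$-Hanson--Wright sketch if the rows of $\sqrt m\,S$ are i.i.d.\ copies of a vector $s\in\R^n$ such that $\E s=0$, $\E ss^\top=I$ and, for every symmetric $B$ and $y>0$,
\[
\Prob\big(|s^\top Bs-\tr B|\ge y\big)\le2\exp\Big(-\min\Big\{\frac{y^2}{K^2\|B\|_F^2},\frac{y}{K\|B\|}\Big\}\Big).
\]
\end{definition}

The inequality holds when the entries of $s$ are independent and $\sigma$-subgaussian, with $K$ depending only on $\sigma$ \cite{RV13}. This covers both examples in \cite{GYB}, the Gaussian sketch and the Bernoulli ($\pm1$) sketch. It also holds for dependent entries with the convex concentration property \cite{Ada}. Throughout, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

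\subsection{Rescaled Objective}

For $m>d$, we estimate $f(V^*)$ by
\[
\hat f=\frac{m}{m-d}\,g(\hat V).
\]
Let $R=Y-XV^*$ be the residual matrix. If $R=0$, then $\hat f=f(V^*)=0$, so we assume $R\ne0$.

\begin{definition}[Effective Number of Labels]
The effective number of labels is $\kappa=\|R\|_F^4/\|R^\top R\|_F^2$.
\end{definition}

We always have $1\le\|R\|_F^2/\|R\|^2\le\kappa\le q$. The value $\kappa=q$ is attained when the residuals of the labels are orthogonal and of equal length. Computing $\hat f$ does not require knowing $\kappa$.

\section{Main Results}

We first recall the notion of accuracy used in \cite{GYB}.

\begin{definition}[$\delta$-Optimality Approximation, \cite{GYB}]
For $\delta\in(0,1)$, we call $\hat V$ a $\delta$-optimality approximation if $|g(\hat V)-f(V^*)|\le\delta f(V^*)$.
\end{definition}

Theorem 1 of \cite{GYB} asserts this with probability $1-6qe^{-cm\delta^2}$ once $m$ is of order $\omega^2/\delta^2$. Here $\omega$ is a Gaussian width. Since the problem is unconstrained, it is the width of the unit sphere in the column space of $X$, so $\omega^2$ is of order $d$. Below, $\eta\in(0,1)$ is a failure probability and $L=\ln(2/\eta)$.

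\subsection{Hanson--Wright Sketch Guarantee}

\begin{theorem}\label{thm:main}
Let $S$ be a $K$-Hanson--Wright sketch. For all $X$ and $Y$, all $m>d$ and all $\delta>0$,
\[
\Prob\big(|\hat f-f(V^*)|>\delta f(V^*)\big)\le C\exp\big(-c\,(m-d)\min\{\kappa\delta^2,1\}\big).
\]
In particular, the failure probability is at most $\eta$ if $m\ge d+CL\max\{1,1/(\kappa\delta^2)\}$.
\end{theorem}

\textbf{Remark.} Nothing is assumed about the coherence of the data or the ratios between $n$, $m$, $d$ and $q$. If $\kappa\ge\delta^{-2}$, then $d+O(1)$ Bernoulli rows estimate the optimal objective within $1\pm\delta$ with probability $0.99$.

\textbf{Remark.} The difficulty is that $SX$ and $SR$ are dependent while $SX$ is nearly singular. Our proof starts from a very tall sketch and deletes its rows one at a time. The estimate $\hat f$ is an exact weighted average of its leave-one-out versions. Identities of this type underlie the volume sampling of Derezi\'nski and Warmuth \cite{DW}. For i.i.d.\ rows, we show that the weights are nearly uniform, so that $\hat f$ is nearly a reverse martingale. A second, quadratic statistic obeys the same identity and controls the increments of the first. This is the source of the factor $\kappa$.

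\begin{corollary}\label{cor}
If $m\ge d+CL$, then with probability at least $1-\eta$,
\begin{equation}\label{eq:cor}
\Big|\frac{g(\hat V)}{f(V^*)}-\Big(1-\frac dm\Big)\Big|\le\sqrt{\frac{CL}{\kappa m}} .
\end{equation}
On this event, $\hat V$ is a $\delta$-optimality approximation if
\[
m\ge\Big(\sqrt{\frac d\delta}+\frac1\delta\sqrt{\frac{CL}{\kappa}}\Big)^2,
\]
and it is not one if $d/m>\delta+\sqrt{CL/(\kappa m)}$.
\end{corollary}

\textbf{Remark.} For fixed $\delta$ and $\eta$, the sufficient size is $(1+o(1))d/\delta$ as $d\to\infty$. The last assertion shows that the coefficient one cannot be lowered.

\subsection{Sketch Size Lower Bound}

\begin{theorem}\label{thm:lower}
Let $0<\delta\le1/4$, $0<\eta\le1/16$ and $n-d\ge C(q+L/\delta^2)$, where $C$ is absolute. Let $S\in\R^{m\times n}$ be any random matrix drawn independently of the data. Suppose that some function of $(S,SX,SY)$ is within $(1\pm\delta)f(V^*)$ with probability at least $1-\eta$, for every $X\in\R^{n\times d}$ of rank $d$ and every $Y\in\R^{n\times q}$ with $\kappa\ge q/2$. Then
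\[
m\ge d+\frac{\ln(1/(8\eta))}{16\,q\,\delta^2}.
\]
If $q\le d$ and accuracy is required only for binary $Y$, the bound holds with $d-q$ in place of $d$.
\end{theorem}

\textbf{Remark.} Thus, for large $n$ and real outputs, the optimal sketch size is $d+\Theta(L/(\kappa\delta^2))$ throughout the range $1\le\kappa\le\delta^{-2}$. Every Hanson--Wright sketch attains it.

\section{Comparison}

\subsection{Baselines}

Our results are theoretical, and we report no experiments. Table~\ref{tab} lists the guarantees for the optimal objective.

\begin{table}[h]
\caption{Rows for accuracy $\delta$ and confidence $1-\eta$, when $\kappa\le\delta^{-2}$.}\label{tab}
\centering
\begin{tabular}{llll}
\hline
Result & Sketch & Estimate & Rows\\
\hline
Gong, Yuan and Bao \cite{GYB} & subgaussian & $g(\hat V)$ & $O((d+\ln(q/\eta))/\delta^2)$\\
Argument of \cite{Sarlos,DMMS} & subgaussian & $g(\hat V)$ & $O(d/\delta+L/\delta^2)$\\
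Derezi\'nski \cite{Der} & sign, sparse & mean only & at least $d$ times polylogarithms\\
Chi-square law & Gaussian & $\hat f$ & $d+O(L/(\kappa\delta^2))$\\
Theorem \ref{thm:main} & Hanson--Wright & $\hat f$ & $d+O(L/(\kappa\delta^2))$\\
Theorem \ref{thm:lower} & any & any & $d+\Omega(L/(\kappa\delta^2))$\\
\hline
\end{tabular}
\end{table}

\subsection{Scope of the Results}

\begin{itemize}
\item The framework of \cite{GYB} allows any isotropic subgaussian rows, and Theorem~\ref{thm:main} is false in that generality. Let $s$ be $0$ or $\sqrt2$ times a standard Gaussian vector, each with probability $1/2$. For $m=\lfloor3d/2\rfloor$ and large $d$, with high probability at most $d$ rows are nonzero, and then $g(\hat V)=0$.
\item The minimum with $1$ in the exponent cannot be dropped. Take a Bernoulli sketch, $X=e_1+e_2$ and $Y=[e_3,\dots,e_{q+2}]$, so that $\kappa=q$. With probability $2^{-m}$ we have $SX=0$. The relative error of $\hat f$ is then $1/(m-1)$, however large $q$ is.
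\item Like Theorem 1 of \cite{GYB}, our results concern the optimal objective. Making the expected loss $\E f(\hat V)$ close to $f(V^*)$ requires more rows \cite{EW}.
\end{itemize}

\section{Conclusion}

A Hanson--Wright sketch spends $d$ rows on the input matrix. Up to a constant factor, each further row tells as much about the BR objective as a Gaussian row does. This gives the optimal sketch size in terms of rank, accuracy, confidence and effective number of labels. The Walsh--Hadamard and nearest neighbor results of \cite{GYB} are not addressed here.

\section*{Supplementary: Proofs of the Theorems and Lemmas}

\subsection{Notation and Standard Facts}

Scale $Y$ so that $f(V^*)=\|R\|_F^2=1$. Put $\Sigma=RR^\top$ and $\varepsilon=\|\Sigma\|_F=\kappa^{-1/2}$. Let $U\in\R^{n\times d}$ be an orthonormal basis of the column space of $X$, so that $U^\top R=0$. Let $s_1,s_2,\dots$ be i.i.d.\ copies of $s$, and let $S_t$ be the unnormalized matrix with rows $s_1,\dots,s_t$. \emph{We always write $t=d+j$}. The phrase ``$j$ large'' means that $j$ exceeds a constant depending on $K$.

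Let $A_t=S_tU$, and let $P_t$ be the orthogonal projection onto $\ker A_t^\top\subseteq\R^t$. Define
\[
W_t=S_t\Sigma S_t^\top-I,\qquad x_t=\tr(P_tW_t),\qquad Z_t=\|P_tW_tP_t\|_F^2,
\]
\[
F_t=\frac{x_t}{j},\qquad G_t=\frac{Z_t-x_t^2}{j(j-1)}.
\]
The last four quantities are symmetric functions of the rows. Adding rows never decreases $Z_t$, because the old kernel, padded with zeros, lies in the new one. Since $g(\hat V)=\|P_mS_mR\|_F^2/m$,
\begin{equation}\label{eq:target}
\hat f-1=F_m\qquad\text{whenever }\rank A_m=d .
\end{equation}
When $\rank A_t=d$, put $M_t=(A_t^\top A_t)^{-1}$, $T_t=\tr M_t$ and $\pi_i=(P_t)_{ii}/j$. The weights $\pi_i$ sum to one.

A nonnegative function $\chi$ of the rows is called \emph{light in row $i$} if $\E[e^\chi\mid s_l,\ l\ne i]\le2$ almost surely. We use three standard facts.
\begin{itemize}
\item[(F1)] For symmetric $B\ne0$, $\E\exp(c|s^\top Bs-\tr B|/\|B\|_F)\le2$. Hence $\E\exp(c\|N^\top s\|^2/\|N\|_F^2)\le2$ for every matrix $N\neq0$.
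\item[(F2)] If $B\succeq0$ and $y\ge\frac12\tr B$, then $\Prob(|s^\top Bs-\tr B|\ge y)\le2e^{-cy/\|B\|}$.
\item[(F3)] Fix a matrix $N$ and a subspace of dimension at most $c\ell$. With probability at least $1-Ce^{-c\ell}$,
\[
\|S_\ell N\|_F^2\ge\tfrac\ell2\|N\|_F^2,\qquad\|S_\ell N\|^2\le C(\|N\|_F^2+\ell\|N\|^2),
\]
and $\|S_\ell w\|^2\ge\frac\ell2\|w\|^2$ for all $w$ in the subspace.
\end{itemize}
Facts (F1) and (F2) follow directly from Definition~\ref{def:hw}. By (F1), $s$ is subgaussian. The first bound in (F3) is Bernstein's inequality, and the third is \cite[Theorem 4.6.1]{Ver}. For the second, fix a unit vector $w\in\R^\ell$. The vector $S_\ell^\top w$ is centered and subgaussian, so \cite{HKZ} gives $\|N^\top S_\ell^\top w\|^2\le C(\|N\|_F^2+y\|N\|^2)$ except with probability $e^{-y}$. Take $y=3\ell$ and a union bound over a $1/2$-net with at most $5^\ell$ points.

\subsection{Proof of Theorem 1}

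We need five lemmas. For a symmetric statistic $H$, let $H^{(i)}$ denote $H_{t-1}$ evaluated on $s_1,\dots,s_t$ with $s_i$ deleted. We call $H$ \emph{harmonic} if, for all $j\ge3$,
\begin{equation}\label{eq:harm}
H_t=\sum_{i=1}^t\pi_iH^{(i)}\qquad\text{whenever }\rank A_t=d.
\end{equation}

\begin{lemma}\label{lem:id}
(a) The statistics $F$ and $G$ are harmonic.

(b) Let $\rank A_t=d$, and put
\[
\Xi=R-UM_tA_t^\top S_tR,\qquad Q=\Xi\Xi^\top-UM_tU^\top,\qquad\Gamma=P_tS_tR\,\Xi^\top .
\]
If $\tilde S$ consists of the next $\ell$ rows and $\mu=1+\|\tilde SUM_t^{1/2}\|^2$, then
\begin{equation}\label{eq:ahead}
\|\tilde SQ\tilde S^\top-I\|_F^2\le\mu^2Z_{t+\ell},\qquad\|\Gamma\tilde S^\top\|_F^2\le\mu Z_{t+\ell}.
\end{equation}
For the next row $s=s_{t+1}$, put $h=s^\top UM_tU^\top s$. Then $(P_{t+1})_{t+1,t+1}=1/(1+h)$, $0\le T_t-T_{t+1}\le\|M_t\|$, and
\begin{equation}\label{eq:update}
\begin{split}
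x_{t+1}-x_t&=\frac{s^\top Qs-1}{1+h},\\
Z_{t+1}-x_{t+1}^2&=Z_t-x_t^2+\frac{2\|\Gamma s\|^2}{1+h}-2x_t(x_{t+1}-x_t).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
(a) Drop the index $t$ and put $E=PWP$. If $P_{ii}>0$, deleting row $i$ preserves the rank and replaces $P$ by $P-v_iv_i^\top$, where $v_i=Pe_i/\sqrt{P_{ii}}$. Therefore
\[
x^{(i)}=x-v_i^\top Ev_i,\qquad(Z-x^2)^{(i)}=Z-x^2-2\|Ev_i\|^2+2x\,v_i^\top Ev_i .
\]
Multiply by $P_{ii}$ and sum over $i$. Since $\sum_iP_{ii}=j$ and $\sum_iP_{ii}v_iv_i^\top=P$, the two sums are $(j-1)x$ and $(j-2)(Z-x^2)$. This is \eqref{eq:harm} for $F$ and $G$.

(b) Let $\bar P$ be $P_t$ padded with zeros, and let
\[
\Psi=\begin{pmatrix}-A_tM_tU^\top\tilde S^\top\\ I_\ell\end{pmatrix}.
\]
Direct multiplication gives $A_{t+\ell}^\top\Psi=0$, $\bar P\Psi=0$, $\Psi^\top\Psi=I+\tilde SUM_tU^\top\tilde S^\top$ and $R^\top S_{t+\ell}^\top\Psi=\Xi^\top\tilde S^\top$. Hence $\Psi^\top W_{t+\ell}\Psi=\tilde SQ\tilde S^\top-I$, and $\bar PW_{t+\ell}\Psi$ is $\Gamma\tilde S^\top$ padded with zeros. The columns of $\Psi$ and $\bar P$ lie in the range of $P_{t+\ell}$, and $\|\Psi\|^2=\mu$. This proves \eqref{eq:ahead}.

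For $\ell=1$ we have $P_{t+1}=\bar P+\Psi\Psi^\top/(1+h)$, which gives the diagonal entry and \eqref{eq:update}. By the Sherman--Morrison formula, $T_t-T_{t+1}=\|M_tU^\top s\|^2/(1+h)\le\|M_t\|$.
\end{proof}

The first line of \eqref{eq:update} is the classical recursive residual formula \cite{BDE}. The next lemma controls the sketched input. When $A_t$ has i.i.d.\ entries, its bound on $\|M_t\|$ is due to Rudelson and Vershynin \cite{RV09}. Here the entries are dependent, so we give a proof. It tracks the negative second moment of the singular values, an idea of Tao and Vu \cite{TV}.

\begin{lemma}\label{lem:design}
There are constants $C_0,c_0>0$ such that the following hold for large $j$.

(a) With probability at least $1-Ce^{-c_0j}$, the symmetric event
\[
\mathcal E_t=\Big\{\rank A_t=d,\quad\|M_t\|\le\frac{C_0t}{j^2},\quad\frac{t}{8j}\le1+T_t\le\frac{C_0t}{j}\Big\}
\]
occurs.

(b) Let $h$ be as in Lemma~\ref{lem:id}. There is $\chi$, light in row $t+1$, such that $|h-T_t|\le C\chi(1+T_t)/\sqrt j$ on $\mathcal E_t$. Given the first $t$ rows in $\mathcal E_t$, we have $1+h\ge(1+T_t)/2$ except with probability $Ce^{-c_0j}$.

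(c) Put $\zeta=t\pi_t$ if $\rank A_t=d$, and $\zeta=0$ otherwise. Then $\E\zeta^2\le C$ and $\Prob(\zeta>C)\le Ce^{-c_0j}$.
\end{lemma}

\begin{proof}
(a) Let $r=\lceil c_1j\rceil$, where $c_1$ is a small constant. If $r\ge d$, then (F3) gives $A_t^\top A_t\succeq\frac t2I$ with the required probability. This implies the rank condition and both upper bounds. Steps 1 and 2 prove them when $r<d$.

\emph{Step 1: the first $d-r$ rows.} Let $0\le i<d-r$ and $l=d-i$. Suppose that $A_i$ has full row rank. Let $\Pi_i$ project onto its kernel, which has dimension $l$. Put $a=U^\top s_{i+1}$ and $\Phi_i=1+\|A_i^+\|_F^2$, where $+$ denotes the pseudoinverse and $\Phi_0=1$. If $\Pi_ia\neq0$, block inversion of $A_{i+1}A_{i+1}^\top$ gives
\[
\Phi_{i+1}=\Phi_i+\frac{1+\|(A_i^+)^\top a\|^2}{\|\Pi_ia\|^2}.
\]
By (F2), $\|\Pi_ia\|^2\ge l/2$ at every step, except with probability $\sum_{l>r}2e^{-cl}\le Ce^{-cr}$. On this event $\Phi_{i+1}=\Phi_i(1+\xi_l/l)$, where
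\[
\xi_l=\frac{1+\|(A_i^+)^\top a\|^2}{\Phi_i}\cdot\frac{l}{\max\{\|\Pi_ia\|^2,l/2\}} .
\]
Set $\xi_l=0$ if $A_i$ lacks full row rank. Given the earlier rows, the first factor has mean one and bounded subexponential norm. The second is at most $2$ and is within $C/\sqrt l$ of $1$ in $L^2$. Both statements follow from (F1). Thus $\xi_l$ is conditionally subexponential, with conditional mean $\bar\xi_l\le1+C/\sqrt l$.

Successive conditioning gives $\E\exp(\lambda\sum_l(\xi_l-\bar\xi_l)/l)\le e^{C\lambda^2/r}$ for $0\le\lambda\le cr$. So this sum is at most $1$, except with probability $e^{-cr}$. Also $\sum_l\bar\xi_l/l\le\ln(d/r)+C$. We conclude that, with probability at least $1-Ce^{-cr}$, the matrix $A=A_{d-r}$ has full row rank and
\[
\|A^+\|_F^2\le C_1d/r,
\]
where $C_1$ does not depend on $c_1$.

\emph{Step 2: the next $j$ rows.} Condition on such an $A$. Let $\Pi$ project onto the span of the right singular vectors of $A$ with singular value at most $r/\sqrt d$, including the kernel. Its rank is at most $(1+C_1)r$. Choose $c_1$ so that this dimension is admissible in (F3) with $\ell=j$. Put $N=(I-\Pi)A^+$. Then
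\[
I-\Pi=NA,\qquad\|N\|^2\le d/r^2,\qquad\|N\|_F^2\le C_1d/r .
\]
Let $B$ consist of the next $j$ rows of $A_t$. By (F3), except with probability $Ce^{-cj}$, we have $\|BN\|^2\le Cd/j$ and, for all $w\in\R^d$,
\[
\sqrt{j/2}\,\|\Pi w\|\le\|B\Pi w\|\le\|Bw\|+\|BN\|\,\|Aw\|\le C\sqrt{t/j}\,\|A_tw\| .
\]
Moreover, $\|(I-\Pi)w\|\le\|N\|\|A_tw\|$. Hence $\rank A_t=d$ and $\|M_t\|\le Ct/j^2$. Since $\|AA_t^+\|\le1$,
\[
T_t=\|\Pi A_t^+\|_F^2+\|NAA_t^+\|_F^2\le\rank(\Pi)\|M_t\|+\|N\|_F^2\le Ct/j .
\]

\emph{Step 3: the lower bound.} Let $\mathcal D$ be the symmetric event that $\rank A_t=d$ and $1+T_t<t/(8j)$. On $\mathcal D$, at least half of the diagonal entries of $P_t$ are at most $2j/t$, because they sum to $j$. By exchangeability,
\[
\Prob(\mathcal D)\le2\,\Prob\big(\mathcal D,\ (P_t)_{tt}\le2j/t\big).
\]
Except with probability $Ce^{-cj}$, the matrix $M_{t-1}$ exists and has norm at most $Ct/j^2$. By Lemma~\ref{lem:id}, the event on the right then implies
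\[
1+T_{t-1}\le t/(4j)\qquad\text{and}\qquad1+s_t^\top UM_{t-1}U^\top s_t\ge t/(2j).
\]
By (F2) with $y=t/(4j)$, this has probability at most $2e^{-cj}$.

(b) On $\mathcal E_t$ we have $\|M_t\|\le C(1+T_t)/j$, and so $\|M_t\|_F\le C(1+T_t)/\sqrt j$. Apply (F1) and (F2), and set $\chi=0$ outside $\mathcal E_t$.

(c) If $\zeta>0$, then $M_{t-1}$ exists and $\zeta=t/(j(1+a^\top M_{t-1}a))$, where $a=U^\top s_t$. Fix an integer $l\ge j$. Append fresh rows, independent of $s_t$, to $s_1,\dots,s_{t-1}$ until there are $d+l$ rows. Their inverse Gram matrix $M$ satisfies $M\preceq M_{t-1}$. By (a) and (b), $1+a^\top Ma\ge(d+l)/(16l)\ge t/(16l)$ except with probability $Ce^{-cl}$. Therefore $\Prob(\zeta>16l/j)\le Ce^{-cl}$ for all $l\ge j$. Both claims follow.
\end{proof}

The next lemma carries a tail bound from a tall sketch down to a short one. Its use of exchangeability with an exponential-type test function is in the spirit of Chatterjee \cite{Cha}. We say that $H$ is \emph{$(b,\alpha)$-regular at level $j$} if there are a function $\tilde H$ of $s_1,\dots,s_{t-1}$ and a function $\chi$ of $s_1,\dots,s_t$, light in row $t$, such that each of the following has probability at least $1-e^{-\alpha j}$:
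\begin{itemize}
\item[(R1)] $|H_t-\tilde H|\le b\chi/j$;
\item[(R2)] $\rank A_t=d$, and $|H^{(i)}-H_t|\le bj$ for every $i$ with $\pi_i>0$.
\end{itemize}

\begin{lemma}\label{lem:transfer}
There are constants $0<c_*\le\min\{c_0/2,1/2\}$ and $C$ with the following property. Let $b>0$, $0<\alpha\le c_*$ and $J>k\ge k_0$, where $k_0$ depends only on $K$ and $\alpha$. Let $H$ be harmonic and $(b,\alpha)$-regular at all levels $k\le j\le J$. Suppose that $\Prob(H_{d+J}>z)\le e^{-\alpha k}$. Then
\[
\Prob(H_{d+k}>z+ub)\le Ce^{-c_*u^2k}\qquad\text{for }0<u\le\sqrt\alpha .
\]
\end{lemma}

\begin{proof}
Put $\theta=c_2uk/b$, where $c_2\le1/8$ is a small constant, and let
\[
\phi(w)=\big(1+e^{-\theta(w-z-ub)}\big)^{-1}.
\]
Then $0<\phi<1$, $|\phi'|\le\theta\phi$, $|\phi''|\le\theta^2\phi$ and $\phi(w+v)\le e^{\theta|v|}\phi(w)$. Fix $k<j\le J$, and put $\vartheta=\theta b/j\le c_2$ and $\Delta=H_{t-1}-H_t$. Steps 1 to 3 prove
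\begin{equation}\label{eq:step}
\E\phi(H_{t-1})\le\big(1+C\vartheta^2+C\vartheta/\sqrt j\big)\,\E\phi(H_t)+Cj^3e^{-\alpha j/4},
\end{equation}
with $C$ independent of $c_2$, $b$ and $\alpha$.

\emph{Step 1: weighting by $\phi$ preserves light tails.} Let $\mathcal C$ be the convex hull of the functions of $s_1,\dots,s_t$ that are light in at least one of these rows. We claim that
\begin{equation}\label{eq:tilt}
\E\big[\phi(H_t)e^{\chi_0/2}\big]\le4\,\E\phi(H_t)+Ce^{-\alpha j/2}\qquad\text{for all }\chi_0\in\mathcal C .
\end{equation}
By convexity and the symmetry of $H_t$, we may assume that $\chi_0$ is light in row $t$. When (R1) holds,
\[
\phi(\tilde H)e^{-\chi}\le\phi(H_t)\le\phi(\tilde H)e^{\chi/2}.
\]
The upper inequality and Cauchy--Schwarz bound the left side of \eqref{eq:tilt} by $2\E\phi(\tilde H)+\sqrt2e^{-\alpha j/2}$. By Jensen's inequality, the conditional mean of $e^{-\chi}$ is at least $1/2$. The lower inequality therefore gives $\E\phi(H_t)\ge\frac12\E\phi(\tilde H)-e^{-\alpha j}$. This proves \eqref{eq:tilt}.

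\emph{Step 2: the size of a deletion.} Let $\mathcal S$ be the symmetric event on which $\mathcal E_t$ and (R2) hold. On $\mathcal S$, put $\nu=(1+T_t)(P_t)_{tt}$. We claim that there are $\chi_0\in\mathcal C$ and an event $\mathcal B\supseteq\mathcal S^c$ such that $\Prob(\mathcal B)\le Cj^2e^{-\alpha j/2}$ and
\begin{equation}\label{eq:size}
|\Delta|\le C(1+\chi_0)\frac bj,\qquad|\nu-1|\le\frac{C(1+\chi_0)}{\sqrt j}\qquad\text{outside }\mathcal B.
\end{equation}

Include in $\mathcal B$ the complements of $\mathcal S$ and $\mathcal E_{t-1}$, and the exceptional event of Lemma~\ref{lem:design}(b) for adding row $t$. Outside these events $\pi_t>0$. With $h=s_t^\top UM_{t-1}U^\top s_t$, we also have
\[
|\nu-1|\le\frac{|h-T_{t-1}|+\|M_{t-1}\|}{1+h}\le\frac{C(1+\chi_\nu)}{\sqrt j},
\]
where $\chi_\nu$ is light in row $t$.

Since $H_{t-1}=H^{(t)}$, harmonicity gives $\Delta=\sum_{i<t}\pi_i(H^{(t)}-H^{(i)})$ on $\mathcal S$. The samples defining $H^{(t)}$ and $H^{(i)}$ share $t-2$ rows. Apply (R1) at level $j-1$ to both samples, listing the shared rows first. The two centers $\tilde H$ coincide. Hence, except with probability $Ce^{-\alpha j}$,
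\[
|H^{(t)}-H^{(i)}|\le\frac{b}{j-1}(\chi_i+\chi_i'),
\]
where $\chi_i$ is light in row $i$ and $\chi_i'$ is light in row $t$.

Call $i<t$ \emph{bad} if this inequality fails or if $t\pi_i$ exceeds the constant in Lemma~\ref{lem:design}(c). That lemma and Cauchy--Schwarz give
\[
\E\Big[1_{\mathcal S}\sum_{i\text{ bad}}\pi_i\Big]\le Ce^{-\alpha j/2}.
\]
Add to $\mathcal B$ the event that the bad indices have total weight greater than $j^{-2}$. Markov's inequality gives the stated bound on $\Prob(\mathcal B)$. Outside $\mathcal B$, the bad indices contribute at most $2b/j$ to $|\Delta|$, by (R2). The others contribute at most $Cb\bar\chi/j$, where
\[
\bar\chi=\frac1{2(t-1)}\sum_{i<t}(\chi_i+\chi_i')\in\mathcal C.
\]
Taking $\chi_0=(\bar\chi+\chi_\nu)/2$ proves \eqref{eq:size}.

\emph{Step 3: cancellation of the linear term.} The factor $1_{\mathcal S}(1+T_t)\phi'(H_t)$ is symmetric in the rows. Exchangeability and \eqref{eq:harm} give
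\[
\E[1_{\mathcal S}\,\nu\,\phi'(H_t)\Delta]=\frac jt\,\E\Big[1_{\mathcal S}(1+T_t)\phi'(H_t)\sum_i\pi_i(H^{(i)}-H_t)\Big]=0 .
\]
On $\mathcal S$ we have $\nu\le C\zeta$, and so $|\nu\phi'(H_t)\Delta|\le C\zeta\theta bj\le C\zeta j^2$. By Lemma~\ref{lem:design}(c),
\begin{equation}\label{eq:lin}
\big|\E[1_{\mathcal B^c}\,\nu\,\phi'(H_t)\Delta]\big|\le Cj^2\sqrt{\Prob(\mathcal B)}\le Cj^3e^{-\alpha j/4}.
\end{equation}
Outside $\mathcal B$, Taylor's theorem and \eqref{eq:size} show, for small $c_2$, that
\begin{align*}
\phi(H_{t-1})-\phi(H_t)-\nu\phi'(H_t)\Delta
&\le\big(\theta|1-\nu||\Delta|+\theta^2\Delta^2e^{\theta|\Delta|}\big)\phi(H_t)\\
&\le C\big(\vartheta/\sqrt j+\vartheta^2\big)e^{\chi_0/2}\phi(H_t).
\end{align*}
On $\mathcal B$ we use $\phi\le1$. Taking expectations and applying \eqref{eq:tilt} and \eqref{eq:lin} proves \eqref{eq:step}.

\emph{Step 4: iteration.} The product over $j>k$ of the factors in \eqref{eq:step} is at most
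\[
\exp\big(C\theta^2b^2/k+C\theta b/\sqrt k\big)\le C\exp(C_2c_2^2u^2k),
\]
where $C_2$ does not depend on $c_2$. The hypothesis at level $J$ gives $\E\phi(H_{d+J})\le e^{-c_2u^2k}+e^{-\alpha k}$. For $k\ge k_0$, the additive errors in \eqref{eq:step} sum to at most $e^{-\alpha k/8}$. Since $c_2u^2\le\alpha/8$,
\[
\Prob(H_{d+k}>z+ub)\le2\,\E\phi(H_{d+k})\le C\exp\big((C_2c_2^2-c_2)u^2k\big).
\]
Choose $c_2\le1/(2C_2)$ and $c_*\le c_2/2$.
\end{proof}

To check regularity, we bound the effect of one new row by a later value of $Z$. On $\mathcal E_t$, with $Q$ and $\Gamma$ from Lemma~\ref{lem:id}, define $y=\tr Q-1$ and
\[
\beta_t^2=\frac{\|Q\|_F^2+y^2/j}{(1+T_t)^2}+\frac{\|\Gamma\|_F^2}{j(1+T_t)} .
\]

\begin{lemma}\label{lem:scale}
Let $j$ be large.

(a) For every $z>0$, $\Prob(\mathcal E_t,\ j^2\beta_t^2>Cz)\le2\,\Prob(Z_{d+2j}>z)$.

(b) There are functions $\tilde F,\tilde G$ of the first $t$ rows and a variable $\chi$, light in row $t+1$, such that with probability at least $1-Ce^{-c_0j}$ the event $\mathcal E_t$ holds and
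\[
|F_{t+1}-\tilde F|\le\frac{C\chi\beta_t}{j},\qquad|G_{t+1}-\tilde G|\le\frac{C\chi(\beta_t^2+\beta_t|F_t|)}{j}.
\]
\end{lemma}

\begin{proof}
(a) Condition on the first $t$ rows in $\mathcal E_t$, and use \eqref{eq:ahead} with $\ell=j$. Split $\tilde S$ into two blocks $\tilde S_1,\tilde S_2$ of at least $\lfloor j/2\rfloor$ rows each. By (F3), applied twice for the last inequality, we have with probability at least $3/4$
\[
\mu\le C(1+T_t),\qquad\|\Gamma\tilde S^\top\|_F^2\ge\tfrac j2\|\Gamma\|_F^2,\qquad\|\tilde S_1Q\tilde S_2^\top\|_F^2\ge cj^2\|Q\|_F^2 .
\]
The matrix $\tilde S_1Q\tilde S_2^\top$ is an off-diagonal block of $\tilde SQ\tilde S^\top-I$. The diagonal entries of the latter have mean $y$ and variance at most $C\|Q\|_F^2$. By Markov's inequality, with probability at least $3/4$,
\[
jy^2\le2\|\tilde SQ\tilde S^\top-I\|_F^2+Cj\|Q\|_F^2.
\]
With \eqref{eq:ahead}, these bounds give $j^2\beta_t^2\le CZ_{d+2j}$ with conditional probability at least $1/2$. Since $\beta_t$ depends only on the first $t$ rows, (a) follows.

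(b) Write $s=s_{t+1}$. By (F1), Lemma~\ref{lem:design}(b) and averaging, there is one light variable $\chi$ such that, on $\mathcal E_t$,
\[
|h-T_t|\le\frac{C\chi(1+T_t)}{\sqrt j},\qquad|s^\top Qs-\tr Q|\le C\chi\|Q\|_F,\qquad\|\Gamma s\|^2\le C\chi\|\Gamma\|_F^2 .
\]
If also $1+h\ge(1+T_t)/2$, then
\[
\Big|\frac{s^\top Qs-1}{1+h}-\frac y{1+T_t}\Big|\le C\chi\beta_t,\qquad\frac{\|\Gamma s\|^2}{1+h}\le C\chi j\beta_t^2 .
\]
The claim follows from \eqref{eq:update} with
\[
\tilde F=\frac{x_t+y/(1+T_t)}{j+1},\qquad\tilde G=\frac{Z_t-x_t^2-2x_ty/(1+T_t)}{(j+1)j}.
\]
Outside $\mathcal E_t$, set $\chi=\tilde F=\tilde G=0$.
\end{proof}

\begin{lemma}\label{lem:base}
There is a constant $\Lambda\ge1$ such that $\Prob(Z_{d+j}>\Lambda\varepsilon^2j^2)\le2e^{-j}$ for all $j\ge d$.
\end{lemma}

\begin{proof}
Here $t\le2j$ and $Z_t\le\|W_t\|_F^2$. By (F1) and independence, $\sum_i|(W_t)_{ii}|\le Ct\varepsilon$ except with probability $e^{-t}$. This bounds the diagonal part.

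Let $S_I$ consist of the rows indexed by $I\subseteq\{1,\dots,t\}$. The sum of the squared off-diagonal entries is four times the average of $\|S_I\Sigma S_{I^c}^\top\|_F^2$ over all $I$. For fixed $N\ne0$, (F1) gives $\E\exp(c\|S_IN\|_F^2/\|N\|_F^2)\le2^t$. Hence the $L^t$ norm of $\|S_IN\|_F^2$ is at most $Ct\|N\|_F^2$. Apply this to $S_I$ and then to $S_{I^c}$, and use Minkowski's inequality. The off-diagonal sum has $L^t$ norm at most $Ct^2\varepsilon^2$. By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $D=\lceil8/c_*^2\rceil$. Let $\alpha\le c_*$ be a small constant, fixed below, and put
\[
\alpha'=c_*\alpha/2,\qquad\gamma=c_*\alpha'/2,\qquad\text{so that}\quad D\gamma\ge2\alpha .
\]
Until the last paragraph, the constants $C$ do not depend on $\alpha$. Let $k_1$ be sufficiently large in terms of $K$ and $\alpha$. We show that
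\begin{equation}\label{eq:ind}
\Prob(Z_{d+k}>4\Lambda\varepsilon^2k^2)\le e^{-\gamma k}\qquad\text{for all }k\ge k_1 .
\end{equation}
For $k\ge d$, this follows from Lemma~\ref{lem:base}. We may therefore use downward induction. Fix $k\ge k_1$, and assume \eqref{eq:ind} at all larger levels.

\emph{Step 1: the linear statistic.} For $j\ge k-2$ we have $Dj>k$ and $Z_{d+j}\le Z_{d+2j}\le Z_{d+Dj}$. The induction hypothesis and Lemmas~\ref{lem:design}(a) and \ref{lem:scale}(a) show that, except with probability $Ce^{-2\alpha j}$,
\begin{equation}\label{eq:apriori}
\mathcal E_t\text{ holds},\qquad\beta_t\le C\varepsilon,\qquad Z_t\le C\varepsilon^2j^2 .
\end{equation}
On this event $x_t^2\le jZ_t$. If $\pi_i>0$, then also $Z^{(i)}\le Z_t$ and $(x^{(i)})^2\le jZ_t$. Therefore
\begin{equation}\label{eq:crude}
|F_t|+|F^{(i)}|\le C\varepsilon\sqrt j,\qquad|G_t|+|G^{(i)}|\le C\varepsilon^2j .
\end{equation}
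Lemma~\ref{lem:scale}(b) and \eqref{eq:apriori}, used at level $j-1$, give (R1) for $F$ at level $j$. The bound \eqref{eq:crude} gives (R2). Thus $F$ and $-F$ are $(b_1,\alpha)$-regular at all levels $j\ge k-1$, with $b_1=C\varepsilon$.

By the law of large numbers, $S_t^\top S_t/t\to I$ almost surely. Since $U^\top R=0$, it follows that $\|P_tS_tR\|_F^2/t\to1$, and so $F_t\to0$. The terminal hypothesis of Lemma~\ref{lem:transfer} therefore holds for $\pm F$ with $z=ub_1$ and a sufficiently large $J$. We obtain
\begin{equation}\label{eq:F}
\Prob(|F_{d+j}|>2ub_1)\le Ce^{-c_*u^2j}\qquad\text{for }j\ge k-1\text{ and }0<u\le\sqrt\alpha .
\end{equation}

\emph{Step 2: the quadratic statistic.} To prove \eqref{eq:ind}, we may assume $k<d$. By \eqref{eq:F}, for $j\ge k-1$ we have $|F_{d+j}|\le C\varepsilon$ except with probability $Ce^{-2\alpha'j}$. Together with Lemma~\ref{lem:scale}(b), \eqref{eq:apriori} and \eqref{eq:crude}, this shows that $G$ is $(b_2,\alpha')$-regular at all levels $j\ge k$, with $b_2=C\varepsilon^2$.

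At level $J=d$, Lemma~\ref{lem:base} gives
\[
G_{2d}\le\frac{Z_{2d}}{d(d-1)}\le2\Lambda\varepsilon^2,
\]
except with probability $2e^{-d}\le e^{-\alpha'k}$. Apply Lemma~\ref{lem:transfer} to $G$ with $u=\sqrt{\alpha'}$, and apply \eqref{eq:F} with $u=\sqrt\alpha$. Except with probability $Ce^{-2\gamma k}\le e^{-\gamma k}$,
\[
\frac{Z_{d+k}}{k^2}=\frac{k-1}{k}\,G_{d+k}+F_{d+k}^2\le\big(2\Lambda+C\sqrt\alpha\big)\varepsilon^2 .
\]
This constant $C$ depends only on $K$. Fix $\alpha$ so that $C\sqrt\alpha\le2\Lambda$, and then fix $k_1$. The induction is complete.

\emph{Conclusion.} Now \eqref{eq:ind} holds at every level $k\ge k_1$, so Step 1 gives \eqref{eq:F} for every $j\ge k_1$. Take $j=m-d$ and $u=\min\{\delta/(2b_1),\sqrt\alpha\}$. Then $u^2\ge c\min\{\kappa\delta^2,1\}$. By Lemma~\ref{lem:design}(a), the identity \eqref{eq:target} applies except with probability $Ce^{-c_0(m-d)}$. This proves the theorem for $m-d\ge k_1$. For $m-d<k_1$, enlarging $C$ makes the bound exceed one.
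\end{proof}

\subsection{Proof of Corollary 1}

\begin{proof}
Put $k=m-d\ge CL$. Theorem~\ref{thm:main} shows that $|\hat f/f(V^*)-1|\le\sqrt{CL/(\kappa k)}$ with probability at least $1-\eta$. Multiplying by $k/m$ gives \eqref{eq:cor}.

Put $w=\sqrt{CL/\kappa}$. If $\sqrt m\ge\sqrt{d/\delta}+w/\delta$, then
\[
\delta m-w\sqrt m=\sqrt m\,(\delta\sqrt m-w)\ge\sqrt{md\delta}\ge d.
\]
Hence $d/m+w/\sqrt m\le\delta$, and \eqref{eq:cor} gives $\delta$-optimality. If instead $d/m>\delta+w/\sqrt m$, then \eqref{eq:cor} gives $g(\hat V)<(1-\delta)f(V^*)$.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
We use the standard two-point method. Let $X\in\R^{n\times d}$, $\Omega\in\R^{n\times q}$ and $\Theta\in\R^{d\times q}$ have independent standard Gaussian entries. For $\tau>0$, put
\[
Y=\sigma\Omega+\tau X\Theta,\qquad\sigma^2\in\{1,1+8\delta\}.
\]
The residual $R$ has the singular values of $\sigma$ times an $(n-d)\times q$ standard Gaussian matrix. By Gaussian concentration and the assumption on $n$, with probability at least $1-\eta$ we have
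\[
\kappa>q/2\qquad\text{and}\qquad\Big|\frac{f(V^*)}{\sigma^2q(n-d)}-1\Big|<\delta .
\]
Since $(1+\delta)^2<(1-\delta)^2(1+8\delta)$, thresholding the estimate gives a test between the two values of $\sigma^2$. Each of its error probabilities is at most $2\eta$. The Bretagnolle--Huber inequality \cite[Section 2.4]{Tsy} says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the Kullback--Leibler divergence between the laws of the observations. Thus $\mathrm{KL}\ge\ln(1/(8\eta))$.

Let $\bar S$ have $\min\{m,n\}$ orthonormal rows whose span contains the rows of $S$. Revealing $(S,X,\bar SY)$ can only increase the divergence. Let $\lambda_i$ be the eigenvalues of $\bar SXX^\top\bar S^\top$. Given $(S,X)$, the columns of $\bar SY$ are independent centered Gaussian vectors with covariance eigenvalues $\sigma^2+\tau^2\lambda_i$. For $w\ge0$,
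\[
\mathrm{KL}\big(N(0,1)\,\|\,N(0,1+w)\big)=\tfrac12\Big(\ln(1+w)-\frac{w}{1+w}\Big)\le\frac{w^2}4.
\]
Consequently,
\[
\ln\frac1{8\eta}\le16q\delta^2\,\E\sum_i(1+\tau^2\lambda_i)^{-2}.
\]
Almost surely, at most $(m-d)_+$ of the $\lambda_i$ vanish. Letting $\tau\to\infty$ proves the first claim.

For binary outputs, fix $Y_0\in\{0,1\}^{n\times q}$ of rank $q$. Repeat the construction with $X=[Y_0,X_0]$, where $X_0$ is Gaussian with $d-q$ columns. For $\rho>0$, run the estimator on the input $X_\rho=[Y_0+\rho Y,X_0]$ and the binary output $Y_0$. The sketch of this instance is computable from $(SX,SY)$. Its residual is $-\rho$ times the projection of $Y$ onto the orthogonal complement of the columns of $X_\rho$. After division by $-\rho$, this tends to $R$ almost surely as $\rho\to0$. Dividing the estimate by $\rho^2$ therefore gives a test with error probabilities at most $2\eta+o(1)$. Now at most $(m-d+q)_+$ of the $\lambda_i$ vanish. Let $\rho\to0$ and then $\tau\to\infty$.
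\end{proof}

\begin{thebibliography}{99}
\bibitem{GYB} X. Gong, D. Yuan and W. Bao, ``Fast multi-label learning,'' \emph{IJCAI}, 2021; arXiv:2108.13570.
\bibitem{PW} M. Pilanci and M. J. Wainwright, ``Randomized sketches of convex programs with sharp guarantees,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{Sarlos} T. Sarl\'os, ``Improved approximation algorithms for large matrices via random projections,'' \emph{FOCS}, 2006.
\bibitem{DMMS} P. Drineas, M. W. Mahoney, S. Muthukrishnan and T. Sarl\'os, ``Faster least squares approximation,'' \emph{Numer. Math.}, vol. 117, 2011.
\bibitem{EW} E. N. Epperly and R. J. Webber, ``Sharp analysis of sketched least squares and randomized low-rank approximation,'' arXiv:2605.19096, 2026.
\bibitem{Der} M. Derezi\'nski, ``Algorithmic Gaussianization through sketching: Converting data into sub-gaussian random designs,'' \emph{COLT}, 2023; arXiv:2206.10291.
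\bibitem{DLDM} M. Derezi\'nski, Z. Liao, E. Dobriban and M. W. Mahoney, ``Sparse sketches with small inversion bias,'' \emph{COLT}, 2021; arXiv:2011.10695.
\bibitem{KY} A. Knowles and J. Yin, ``Anisotropic local laws for random matrices,'' \emph{Probab. Theory Related Fields}, vol. 169, 2017.
\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang, ``Anisotropic local law for non-separable sample covariance matrices,'' arXiv:2602.17960, 2026.
\bibitem{MM} R. Ma and T. Misiakiewicz, ``The anisotropic local law for sample covariance matrices under quadratic-form concentration,'' arXiv:2609.09440, 2026.
\bibitem{RV13} M. Rudelson and R. Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol. 18, 2013.
\bibitem{Ada} R. Adamczak, ``A note on the Hanson--Wright inequality for random vectors with dependencies,'' \emph{Electron. Commun. Probab.}, vol. 20, 2015.
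\bibitem{DW} M. Derezi\'nski and M. K. Warmuth, ``Reverse iterative volume sampling for linear regression,'' \emph{J. Mach. Learn. Res.}, vol. 19, 2018.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, vol. 17, 2012.
\bibitem{BDE} R. L. Brown, J. Durbin and J. M. Evans, ``Techniques for testing the constancy of regression relationships over time,'' \emph{J. Roy. Statist. Soc. B}, vol. 37, 1975.
\bibitem{RV09} M. Rudelson and R. Vershynin, ``Smallest singular value of a random rectangular matrix,'' \emph{Comm. Pure Appl. Math.}, vol. 62, 2009.
\bibitem{TV} T. Tao and V. Vu, with an appendix by M. Krishnapur, ``Random matrices: Universality of ESDs and the circular law,'' \emph{Ann. Probab.}, vol. 38, 2010.
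\bibitem{Cha} S. Chatterjee, ``Stein's method for concentration inequalities,'' \emph{Probab. Theory Related Fields}, vol. 138, 2007.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
\end{document}
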